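# Submodular Bandits at Every Approximation Ratio: What Pseudo-concavity Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasteris et al. (2024) showed that a learner choosing $M$ of $K$ arms attains the ratio $1-(1-1/M)^M$ with regret $\widetilde O(\sqrt{MKT})$ when rewards are submodular and pseudo-concave. For every fixed $M$ and every ratio in $(0,1]$, we determine the minimax regret up to a factor $\sqrt{\ln K}$, both with and without pseudo-concavity. The exponent of $K$ is a staircase in the ratio. The two classes have the same rate except at exactly $M-1$ ratios, where dropping pseudo-concavity costs a factor $K^{1/6}$. The first of these is the ratio of Pasteris et al., where the rate rises from $K^{1/2}\sqrt T$ to $K^{2/3}\sqrt T$. These rates hold for the expected positive part of the regret against oblivious adversaries, and for the ordinary expected regret against adaptive ones. We also prove the $\Omega(\sqrt{MKT})$ lower bound that Pasteris et al. left open, in their model.

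## 1 INTRODUCTION

Consider an advertiser who buys $M$ out of $K$ channels each day and sees only that day's total sales. The channels have diminishing returns, and part of the sales would have occurred with no advertising. The advertiser wants the additional sales to reach a fraction $\gamma$ of those of the best fixed set of channels. The amount by which this target is missed after $T$ days is the $\gamma$-regret.

Pasteris et al. (2024) studied this problem for *sum-max* rewards and, more generally, for submodular rewards that are *pseudo-concave*. Their algorithm MSE3 has expected regret $\widetilde O(\sqrt{MKT})$ at the ratio $\gamma_0=1-(1-1/M)^M$. One may hope to lower the regret, to raise the ratio, or to remove pseudo-concavity. The last hope looks reasonable, since Nikolaou and Terzi (2026) obtained regret $\widetilde O(M\sqrt{KT})$ for all normalized monotone submodular rewards at the slightly smaller ratio $1-1/e$.

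Our main result gives the limits of these improvements for fixed $M$, with no computational assumption. It involves the ratios
$$\gamma_q=1-\frac{M-q}{M}\Big(1-\frac1{M-q}\Big)^{M-q},\qquad q=0,\dots,M-1,$$
which increase from $\gamma_0$ to $\gamma_{M-1}=1$. The minimax regret is $\sqrt T$ times the following power of $K$, where $\gamma_{-1}=0$.

| Ratio | Pseudo-concave | All monotone submodular |
|---|---|---|
| $\gamma_{q-1}<\gamma<\gamma_q$ | $K^{(q+1)/2}$ | $K^{(q+1)/2}$ |
| $\gamma=\gamma_q<1$ | $K^{(q+1)/2}$ | $K^{(q+1)/2+1/6}$ |
| $\gamma=1$ | $K^{M/2}$ | $K^{M/2}$ |

The guarantee of MSE3 is therefore extremal in two ways. Any fixed increase of its ratio multiplies the regret by at least $\sqrt K$. Keeping its ratio and removing pseudo-concavity multiplies the regret by exactly $K^{1/6}$.

We now explain where the exponent $2/3=1/2+1/6$ at $\gamma_0$ comes from. The online greedy algorithm learns by playing small sets, which we call probes. Probing at rate $\rho$ gives estimation error $\sqrt{KT/\rho}$ and loses a fraction $\rho$ of the reward. We recover this loss by playing a second learner, the *challenger*, at a rate proportional to $\rho$. The challenger optimizes the last two arms jointly. Its ratio exceeds $\gamma_0$, but its regret is $K\sqrt T$. The total regret is $\sqrt{KT/\rho}+\rho K\sqrt T$, which is smallest at $\rho=K^{-1/3}$.

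For this to work, the challenger must learn from the rounds of the greedy learner, as its own rounds would give only $K^{3/4}\sqrt T$. The difficulty is that the greedy learner may stop playing the arms the challenger needs. We give those arms a bonus, chosen so that the greedy learner gains whatever the challenger loses.

The lower bound uses two planted functions. In the first, the optimal arms have an advantage $\varepsilon$ that only probes can see, unless two optimal arms are played together. In the second, probes reveal nothing. Telling which arms have the advantage takes $K/\varepsilon^2$ probes, whereas finding an optimal pair directly takes $K^2$ rounds. Losing $\varepsilon$ in each of these rounds costs as much as probing when $\varepsilon=K^{-1/3}$.

## 2 PLANTED SUBMODULAR FUNCTIONS

Throughout, $M\ge2$, and $[\![\cdot]\!]$ denotes the indicator of a statement. Given $q$, we write $m=M-q$ and $n=K^{q+1}$.

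**Definition 2.1** (Pasteris et al., 2024). A function $r:2^{[K]}\to\mathbb R$ is *sum-max* if, for some matrix $V$, we have $r(A)=\sum_k\max_{i\in A}V_{k,i}$ for $A\ne\emptyset$ and $r(\emptyset)\le\sum_k\min_iV_{k,i}$. It is *pseudo-concave* if
$$\sum_{i,j}y_iy_j\,r(A\cup\{i,j\})\le0\qquad\text{for all }A\subseteq[K]\text{ and all }y\in\mathbb R^K\text{ with }\textstyle\sum_iy_i=0 .$$

Let $\mathsf{SUB}$ be the class of monotone submodular functions with values in $[0,1]$. Let $\mathsf{PC}$ and $\mathsf{SM}$ be its pseudo-concave and sum-max members. Pasteris et al. prove that $\mathsf{SM}\subseteq\mathsf{PC}$.

We use one standard fact. If $h$ is submodular and a random set $X\subseteq Y$ contains each element of $Y$ with probability $\theta$, then
$$\mathbb E\,h(X)\ge(1-\theta)h(\emptyset)+\theta h(Y).\tag{1}$$
To see this, order $Y$ and write $h(X)-h(\emptyset)$ as a sum of marginal values. Each of them is at least the marginal value of the same element given all its predecessors in $Y$.

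We now define the functions behind our lower bounds. Let $q\le M-2$, $0\le\varepsilon\le1/(m+1)$ and $\lambda=(m+1)\varepsilon$. Put
$$\beta_0=1,\qquad\beta_j=\Big(1-\frac{1-\varepsilon}m\Big)\Big(1-\frac1m\Big)^{j-1}\quad(j\ge1).$$
Let $g_\varepsilon(k)=k/M$ for $k\le q$ and $g_\varepsilon(q+j)=1-\frac mM\beta_j$. We write $g_\varepsilon(A)$ for $g_\varepsilon(|A|)$.

**Definition 2.2.** Fix $S\subseteq[K]$ with $|S|=M$. For a set $A$ with $i=|A\cap S|$ and $j=|A\setminus S|$, let
$$f_\varepsilon(A)=\begin{cases}g_\varepsilon(i+j)&i\le q,\\ 1-(1-i/M)\beta_j&i\ge q,\end{cases}\qquad\quad f'_\varepsilon=g_\varepsilon+(1-\lambda)(f_0-g_0).$$

**Theorem 2.3.**

(a) Both $f_\varepsilon$ and $f'_\varepsilon$ lie in $\mathsf{SUB}$ and vanish at $\emptyset$. Moreover, $f_\varepsilon(S)=1$ and $f'_\varepsilon(S)\ge1-\lambda$.

(b) If $|A\cap S|\le q+1$, then $f'_\varepsilon(A)=g_\varepsilon(A)$ and $f_\varepsilon(A)=g_\varepsilon(A)+\frac\varepsilon M[\![A\subseteq S,\ |A|=q+1]\!]$.

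(c) If $|A\cap S|\le q+1$ and $|A|\le M$, both values are at most $\gamma_q-\frac{\varepsilon}{3M}$. If $|A|=q+1$, both are at most $\gamma_q-\frac1{2M}$.

(d) The function $f_0$ is pseudo-concave. If $q=0$, it is sum-max.

*Proof.* (a) The increments $d_k=g_\varepsilon(k+1)-g_\varepsilon(k)$ are $1/M$ for $k<q$, $(1-\varepsilon)/M$ for $k=q$, and $\beta_j/M$ for $k=q+j>q$. They are nonincreasing, because $\varepsilon\le1/(m+1)$ gives $\beta_1\le1-\varepsilon$. The marginal values of $f_\varepsilon$ are as follows.

- For an arm in $S$, they are $d_{i+j}$ if $i<q$, and $\beta_j/M$ if $i\ge q$.
- For an arm outside $S$, they are $d_{i+j}$ if $i\le q$, and $\frac{M-i}md_{q+j}$ if $i\ge q$.

Both are nonnegative and nonincreasing in $i$ and in $j$. At the step from $i=q-1$ to $i=q$, this uses $\beta_j/M\le d_{q+j-1}$. Hence $f_\varepsilon\in\mathsf{SUB}$.

Next, $f'_\varepsilon=(1-\lambda)f_0+\psi$ with $\psi=g_\varepsilon-(1-\lambda)g_0$. The increments of $M\psi$ are $\lambda$ for $k<q$, $m\varepsilon$ for $k=q$, and $m\varepsilon(1-1/m)^{j-1}$ for $k=q+j>q$. So $\psi$ is concave and increases from $0$ to $\lambda$. This proves the claims about $f'_\varepsilon$.

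(b) Only $i=q+1$ needs checking. For $j\ge1$ we have $\frac{m-1}M\beta_j=\frac mM\beta_{j+1}$, so $f_\varepsilon(A)=g_\varepsilon(A)$. For $j=0$ the difference is $\varepsilon/M$. The case $\varepsilon=0$ gives the claim about $f'_\varepsilon$.

(c) We have $g_\varepsilon(M)=\gamma_q-\frac\varepsilon M(1-\frac1m)^{m-1}\le\gamma_q-\frac\varepsilon{3M}$. Sets of size $q+1$ have value at most $\frac{q+1}M$, while $\gamma_q\ge g_0(q+2)\ge\frac{q+1}M+\frac1{2M}$. Now apply (b).

(d) Fix $A$ and let
$$I_{kl}=f_0(A\cup\{k\})+f_0(A\cup\{l\})-f_0(A\cup\{k,l\})-f_0(A).$$
The quadratic form of Definition 2.1 equals $-y^\top Iy$, so it suffices to show that $I$ is positive semidefinite. The rows and columns indexed by $A$ vanish. If $|A\cap S|<q$, then by (b) the rest of $I$ is $(d_{|A|}-d_{|A|+1})\mathbf 1\mathbf 1^\top+d_{|A|+1}\mathrm{Id}$.

If $|A\cap S|\ge q$, let $D$ contain one uniform element of $S$, and each arm outside $S$ independently with probability $1/m$. Then $f_0(B)=\mathbb P(B\cap D\ne\emptyset)$ for all $B\supseteq A$. Thus $I_{kl}=\mathbb P(A\cap D=\emptyset,\ k\in D,\ l\in D)$ is a Gram matrix. For $q=0$ this representation holds for every $B$, so $f_0$ is sum-max. ∎

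## 3 ADDITIONAL RELATED WORK

The ratios $\gamma_q$ are due to Nemhauser and Wolsey (1978). They showed that enumerating $q$ elements and completing greedily is optimal among offline algorithms with $O(K^{q+1})$ exact queries. Our function $f_0$ follows their construction. Our greedy learner combines their enumeration with the online greedy algorithm of Streeter and Golovin (2008), whose regret is $\widetilde O(K^{1/3}T^{2/3})$ for fixed $M$.

The closest upper bound is that of Nikolaou and Terzi (2026). They pay for small exploratory sets out of the gap between $\gamma_0$ and $1-1/e$. We use the same principle for ratios strictly below $\gamma_q$. At $\gamma_q$ there is no gap to spend, and this is where the challenger is needed. Quinn and Aggarwal (2026) obtain $(1-1/e)$-regret bounded independently of $T$. Their benchmark does not subtract the reward of the empty set, whereas that of Pasteris et al., which we follow, does.

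The closest lower bound is that of Tajdini et al. (2024), who also hide information in small, costly sets. Their bound concerns a greedy benchmark and does not imply a bound on the $\gamma$-regret. A bound on the $\gamma$-regret needs instances on which the ratio is tight up to the size of the hidden signal. Chen et al. (2021) found the rate $\sqrt{K^MT}$ for exact regret with nonlinear rewards, which corresponds to the last row of our table.

Noise shared by all arms was used in lower bounds for linear rewards by Cohen et al. (2017) and Ito et al. (2019). The concavity behind MSE3 is related to the convex rounding of Dughmi et al. (2011).

## 4 MAIN RESULT

An oblivious adversary fixes functions $r_1,\dots,r_T$ from a class $\mathcal F$. In round $t$, the learner chooses $A_t\subseteq[K]$ with $|A_t|\le M$ and observes $r_t(A_t)$. An adaptive adversary may instead choose $r_t$ after seeing $A_1,\dots,A_{t-1}$.

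As in the main theorem of Pasteris et al., the offset $r_t(\emptyset)$ is arbitrary and performance is measured by $\hat r_t=r_t-r_t(\emptyset)$. Define
$$F=\sum_t\hat r_t,\qquad \mathrm{OPT}=\max_{|S|\le M}F(S),\qquad\mathrm{Reg}_\gamma=\gamma\,\mathrm{OPT}-\sum_t\hat r_t(A_t).$$
Approximate regret can be very negative, so its expectation lets a rare surplus hide a typical shortfall. We therefore write $x^+=\max\{x,0\}$ and study
$$\mathcal R(\mathcal F,\gamma)=\inf_{\text{learner}}\ \sup_{r_1,\dots,r_T\in\mathcal F}\mathbb E\big[\mathrm{Reg}_\gamma^+\big].$$
From here on, $O$ and $\Omega$ hide constants depending on $M$ and $\gamma$, and $\widetilde\Theta$ also hides a factor $\sqrt{\ln K}$.

**Theorem 4.1.** Fix $M\ge2$ and $\gamma\in(0,1]$, and let $q$ be the least index with $\gamma\le\gamma_q$. For all sufficiently large $K$ and all $T\ge K^{q+2}$,
$$\mathcal R(\mathsf{PC},\gamma)=\widetilde\Theta\big(\sqrt{K^{q+1}T}\big),\qquad
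\mathcal R(\mathsf{SUB},\gamma)=\begin{cases}\widetilde\Theta\big(K^{1/6}\sqrt{K^{q+1}T}\big)&\text{if }\gamma=\gamma_q<1,\\ \widetilde\Theta\big(\sqrt{K^{q+1}T}\big)&\text{otherwise.}\end{cases}$$
The minimax value of $\mathbb E[\mathrm{Reg}_\gamma]$ against adaptive adversaries has the same rates. So does its minimax value against oblivious adversaries, except possibly in the case with the factor $K^{1/6}$.

*Proof.* See Section 6. ∎

The offset is what makes the lower bounds persist for arbitrarily large $T$, but the separation does not depend on it. Even when $r_t(\emptyset)=0$, the rate for $\mathsf{SUB}$ at $\gamma_0$ is $\Omega(K^{2/3}\sqrt T)=\Omega(K^{1/3}T^{2/3})$ at a horizon $T=\Theta(K^2)$. See Lemma 6.8.

The upper bounds come from two algorithms. Let $\mathcal C$ be the family of $q$-subsets of $[K]$, which we call *prefixes*. Both algorithms use Hedge, which weights each expert by the exponential of $\eta$ times its cumulative score.

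Algorithm 1 keeps three kinds of Hedge distribution: $P_t$ on $\mathcal C$, a distribution $p_t^{b,j}$ on $[K]$ for each prefix $b$ and slot $j\in[m]$, and the challenger's distribution $Q_t$ on $\mathcal C\times[K]^2$. Let $\Lambda=192M^2$. We need four definitions.

- **Greedy draw.** Draw $b\sim P_t$, and then $a_j\sim p_t^{b,j}$ independently for $j\in[m]$. Let $\pi_t$ be the law of this tuple. The set played is $b\cup\{a_1,\dots,a_m\}$. We write $G_t^{b,j}=b\cup\{a_1,\dots,a_j\}$ and $v_t^{b,j}=\mathbb E\,\hat r_t(G_t^{b,j})$, where the expectation is over the draws with $b$ fixed.
- **Flags.** Let $\sigma_t^b=[\![P_t(b)<1/(\Lambda|\mathcal C|)]\!]$. For $j\in\{m-1,m\}$, let $\sigma_t^{b,j}(i)=[\![\sigma_t^b=1\text{ or }p_t^{b,j}(i)<1/(\Lambda K)]\!]$. For the other slots, let $\sigma_t^{b,j}=0$.
- **Challenger events.** Let $z=(b,i,i')$. If $\sigma_t^b=1$, then $\mathcal E_t^z$ is the sure event. Otherwise it requires that the prefix be $b$, that $a_{m-1}=i$ unless $\sigma_t^{b,m-1}(i)=1$, and that $a_m=i'$ unless $\sigma_t^{b,m}(i')=1$.
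- **Probes.** A probe plays $\emptyset$, a singleton $\{i\}$, or the random set $G_t^{b,j-1}\cup\{i\}$ for a triple $(b,j,i)$. There are $L\le3mn$ probes. Let $\mu_t(e)$ be the mean of $r_t$ under probe $e$.

The payoffs of the three kinds of expert are
$$\begin{aligned}
x_t(b)&=(1+3\kappa\sigma_t^b)\,v_t^{b,m},\\
x_t^{b,j}(i)&=\mathbb E\,\hat r_t(G_t^{b,j-1}\cup\{i\})+\kappa\,\sigma_t^{b,j}(i)\,\hat r_t(\{i\}),\\
x_t(z)&=\text{the mean of }r_t\text{ under }\pi_t(\,\cdot\mid\mathcal E_t^z).
\end{aligned}$$
A payoff of the first two kinds equals $\sum_e\ell_e\mu_t(e)$, with known coefficients satisfying $\sum_e|\ell_e|\le8$.

> **Algorithm 1 (Greedy with a challenger).** The parameters are $q\le M-2$, $\rho\in(0,\frac14]$ and $\kappa\in[0,1]$. Let $\theta=1-\rho-\kappa/4$. The learning rate is $\sqrt{\ln K/(WT)}$, with $W=64L/\rho$ for $P_t$ and $p_t^{b,j}$, and $W=2\Lambda^3nK$ for $Q_t$.
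>
> In round $t$, do one of the following.
>
> 1. With probability $\rho$, play a uniformly random probe $e$. Add $(L/\rho)\,\ell_e\,r_t(A_t)$ to the score of each prefix expert and slot expert, using that expert's coefficient $\ell_e$.
> 2. With probability $\theta$, play a greedy draw. Add $[\![\mathcal E_t^z]\!]\,r_t(A_t)/(\theta\,\pi_t(\mathcal E_t^z))$ to the score of each $z$.
> 3. With probability $\kappa/4$, draw $z\sim Q_t$ and play a draw from $\pi_t(\,\cdot\mid\mathcal E_t^z)$.

A round takes time $O(K^{q+2})$.

**Theorem 4.2.** Let $\gamma=(1-\rho)\gamma_q+2\kappa/\Lambda$. Against any adaptive adversary with rewards in $\mathsf{SUB}$, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Reg}_\gamma^+]=O\Big(\big(\rho^{-1/2}+\kappa\sqrt K\big)\sqrt{nT\ln K}\Big),$$
with a constant depending only on $M$.

*Proof.* See Section 6. ∎

Under pseudo-concavity no probes are needed. Algorithm 2 extends MSE3 by learning the prefix and the sampling distribution with a single copy of Hedge.

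> **Algorithm 2 (MSE3 with a prefix).** The parameter is $q\le M-1$. Let $W=4m^2n$ and $\eta=\sqrt{\ln K/(WT)}$. If $\eta W>1/2$, play arbitrarily. Otherwise keep a Hedge distribution $p_t$ on $\mathcal C\times[K]$. In round $t$:
>
> 1. Let $P_t$ be the mixture of $p_t$ and the uniform distribution, with weight $\eta W$ on the latter.
> 2. Draw $b_t$ from the marginal $P_t(b)$, and $a_1,\dots,a_m$ independently from $P_t(\cdot\mid b_t)$. Play $b_t\cup\{a_1,\dots,a_m\}$.
> 3. Add $\hat x_t(b,i)+\eta w_t(b,i)$ to each score, where
> $$\hat x_t(b,i)=r_t(A_t)[\![b_t=b]\!]\Big(\frac{|\{j:a_j=i\}|}{P_t(b,i)}-\frac{m-1}{P_t(b)}\Big),\qquad w_t(b,i)=\frac{2m^2}{P_t(b,i)}.$$

## 5 SUM-MAX REWARDS

Pasteris et al. asked whether the factor $\sqrt M$ in their bound is necessary. In their model it is, at every constant ratio and with no restriction to fixed $M$.

**Theorem 5.1.** Let $\gamma\in(0,1]$, $K\ge4M/\gamma$ and $T\ge MK$. For every learner, some fixed sequence in $\mathsf{SM}$ gives
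$$\mathbb E[\mathrm{Reg}_\gamma]\ge\gamma^{5/2}\sqrt{MKT}/600 .$$

The proof, which uses the offset, is in Appendix C.1. Together with Lemma 6.7, it shows that $\mathsf{SM}$ has the same rates as $\mathsf{PC}$ for all $\gamma\le\gamma_1$. In particular, the rate for sum-max rewards jumps to $K\sqrt T$ immediately above $\gamma_0$.

At every later step, sum-max rewards can pass $\gamma_q$ without the additional factor $\sqrt K$ that pseudo-concave rewards require.

**Theorem 5.2.** If $1\le q\le M-2$, then $\mathcal R\big(\mathsf{SM},\gamma_q+\frac1{16M^4}\big)=O\big(\sqrt{K^{q+1}T\ln K}\big)$.

The proof is in Appendix C.2. For $M\ge3$, each inclusion in $\mathsf{SM}\subset\mathsf{PC}\subset\mathsf{SUB}$ therefore changes the minimax regret polynomially at some ratio.

## 6 ANALYSIS

We begin with the upper bounds. The symbol $\mathbb E_t$ conditions on the past and on $r_t$. The *regret* of a Hedge learner with distributions $p_t$ and payoffs $x_t$ is $\max_i\sum_t(x_t(i)-p_t\cdot x_t)$. The first lemma is a form of the Exp3.P argument of Auer et al. (2002).

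**Lemma 6.1.** Consider Hedge learners with a common rate $\eta$, with $J$ experts in total, and with score increments $\hat x_t+\eta w_t$, where $w_t$ is determined by the past. Suppose that each learner satisfies
$$\mathbb E_t\hat x_t=x_t,\quad\mathbb E_t\hat x_t(i)^2\le w_t(i),\quad p_t\cdot w_t\le W,\quad\eta|\hat x_t(i)|\le\tfrac12,\quad\eta^2w_t(i)\le\tfrac12 .$$
Then the positive part of their largest regret has expectation at most $2\ln(1+J)/\eta+4\eta WT$.

*Proof.* See Appendix A.1. ∎

**Lemma 6.2.** Against any adaptive adversary with rewards in $\mathsf{PC}$, Algorithm 2 has $\mathbb E[\mathrm{Reg}_{\gamma_q}^+]=O(\sqrt{nT\ln K})$. For $q=M-1$, this holds for all rewards in $\mathsf{SUB}$.

*Proof.* See Appendix A.2. ∎

We turn to Algorithm 1. Let $E_0$ be the positive part of the largest regret of a prefix or slot learner. Let $E_1$ be the positive part of the challenger's regret.

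**Lemma 6.3.** We have $\mathbb EE_0=O(\sqrt{nT\ln K/\rho})$ and $\mathbb EE_1=O(\sqrt{nKT\ln K})$.

*Proof.* See Appendix A.3. ∎

The next two lemmas hold for every realization of the game. Fix an optimal set $S$ of size $M$. By (1), it contains a prefix $c$ with $F(c)\ge\frac qM\mathrm{OPT}$. Let $V$ be the sum over all rounds of the mean of $\hat r_t$ under a greedy draw, and let $C$ be the same sum for the challenger's draw. The reward hidden from the challenger by flags is measured by $D=H+D_{m-1}+D_m$, where
$$H=\sum_t\sigma_t^cv_t^{c,m},\qquad D_j=\frac1m\sum_{s\in S\setminus c}\sum_t\sigma_t^{c,j}(s)\,\hat r_t(\{s\}).$$
The bonuses make the greedy learner gain in proportion to $D$.

**Lemma 6.4.** If $V\le2\,\mathrm{OPT}$, then $V\ge\big(\gamma_q-\frac{14\kappa}\Lambda\big)\mathrm{OPT}+\frac\kappa2D-(m+2)E_0$.

*Proof.* See Appendix A.4. ∎

The challenger has a better ratio, but loses $D$.

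**Lemma 6.5.** We have $C\ge\big(\gamma_q+\frac{64}\Lambda\big)\mathrm{OPT}-D-mE_0-E_1$.

*Proof.* See Appendix A.5. ∎

*Proof of Theorem 4.2.* Since $\hat r_t\ge0$ on probes, the sum $\Gamma=\sum_t\mathbb E_t\hat r_t(A_t)$ is at least $\theta V+\kappa C/4$. Note that $\theta\ge\frac12$. Also $\gamma\le1$, because $1-\gamma_q\ge1/(2M)$.

If $V>2\,\mathrm{OPT}$, then $\Gamma\ge\gamma\,\mathrm{OPT}$. Otherwise we combine Lemmas 6.4 and 6.5. The coefficient of $D$ is $\kappa(\theta/2-1/4)\ge0$, so
$$\Gamma\ge\Big((1-\rho)\gamma_q+\frac{(16-14)\kappa}\Lambda\Big)\mathrm{OPT}-(2m+2)E_0-\kappa E_1 .$$
The realized reward differs from $\Gamma$ by a martingale whose expected absolute value is at most $\sqrt T$. Lemma 6.3 completes the proof. ∎

For the lower bounds, let $Z_1,Z_2,\dots$ be independent with density $\varphi(z)=4\sin^2(2\pi z)$ on $[0,\frac12]$. Given $\zeta\in(0,\frac12]$ and a set function $f$, *environment $f$* uses
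$$r_t=Z_t+\zeta f .$$
If $f$ belongs to one of our three classes, so does $r_t$. Let $\mathbb P_f$ be the law of the transcript, including the learner's random seed. A lower bound on average over $S$ and the $Z_t$ gives the same bound for some fixed sequence.

**Lemma 6.6.** For every learner and all $f,g$,
$$\mathrm{TV}(\mathbb P_f,\mathbb P_g)\le11\Big(\zeta^2\,\mathbb E_g\sum_t(f(A_t)-g(A_t))^2\Big)^{1/3}.$$

*Proof.* See Appendix B.1. ∎

To exceed $\gamma_q$ in environment $f_0$, the learner must find $q+2$ arms of $S$ together.

**Lemma 6.7.** Let $q\le M-2$ and $\gamma>\gamma_q$. Let $K$ be large and $T\ge K^{q+2}$. Every learner has $\mathbb E[\mathrm{Reg}_\gamma]=\Omega(\sqrt{K^{q+2}T})$ on some fixed sequence in $\mathsf{PC}$. For $q=0$, the sequence is in $\mathsf{SM}$.

*Proof.* See Appendix B.2. ∎

At $\gamma_q$ itself, a learner that probes rarely fails on $f_\varepsilon$, and one that probes often fails on $f'_\varepsilon$.

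**Lemma 6.8.** Let $q\le M-2$, let $K$ be large, and let $B=K^{1/6}\sqrt{K^{q+1}T}$. The following hold for every learner, with rewards in $\mathsf{SUB}$.

(a) If $T\ge K^{q+2}$, some fixed sequence gives $\mathrm{Reg}_{\gamma_q}=\Omega(B)$ with probability at least $1/4$.

(b) If $T\ge K^{q+2}$, some adaptive adversary gives $\mathbb E[\mathrm{Reg}_{\gamma_q}]=\Omega(B)$.

(c) For some $T=\Theta(K^{q+2})$, the conclusion of (a) holds with $r_t(\emptyset)=0$ for all $t$.

*Proof.* See Appendix B.3. ∎

*Proof of Theorem 4.1.* The regret is nondecreasing in $\gamma$. Lemma 6.2 gives the upper bounds for $\mathsf{PC}$, and for $\mathsf{SUB}$ when $q=M-1$. For $q\le M-2$ we use Theorem 4.2. If $\gamma<\gamma_q$, take $\kappa=0$ and $\rho=\min\{\frac14,1-\gamma/\gamma_q\}$. If $\gamma=\gamma_q$, take $\rho=K^{-1/3}$ and $\kappa=\Lambda\rho$.

The lower bound $\Omega(\sqrt{K^{q+1}T})$ on $\mathbb E[\mathrm{Reg}_\gamma]$ is Theorem 5.1 when $q=0$, and Lemma 6.7 with index $q-1$ otherwise. Lemma 6.8(a) and (b) supply the factor $K^{1/6}$. ∎

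## 7 FUTURE WORK

We have not determined the signed expected regret against oblivious adversaries for $\mathsf{SUB}$ at $\gamma_q<1$. There a learner might offset its usual shortfall by occasionally finding the optimum. Can this remove the factor $K^{1/6}$? We also leave open the dependence on $M$ in Theorem 4.1. Finally, Theorem 5.2 shows that the staircase for sum-max rewards has different steps after the first one. Where are they?

## A UPPER BOUND PROOFS

### A.1 Lemma 6.1

Consider one learner, with $N$ experts. Let $y_t=\eta\hat x_t+\eta^2w_t$. Then $|y_t(i)|\le1$ and
$$\mathbb E_ty_t(i)^2\le2\eta^2w_t(i)+2\eta^4w_t(i)^2\le3\eta^2w_t(i).$$
The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbb E_t\sum_ip_t(i)e^{y_t(i)}\le e^{\eta p_t\cdot x_t+4\eta^2W},\qquad\mathbb E_t\,e^{\eta x_t(i)-y_t(i)}\le1 .$$
The product over $t$ of $\sum_ip_t(i)e^{y_t(i)}$ telescopes to $\frac1N\sum_ie^{\sum_ty_t(i)}$. Hence the variables
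$$X=\frac1N\sum_ie^{\sum_t(y_t(i)-\eta p_t\cdot x_t)-4\eta^2WT},\qquad Y_i=e^{\sum_t(\eta x_t(i)-y_t(i))}$$
have mean at most one.

Let $\xi=\eta\cdot\text{regret}-4\eta^2WT$. Then $e^\xi\le NX\sum_iY_i$, so Cauchy–Schwarz gives $\mathbb Ee^{\xi/2}\le N$. Summing over the learners and applying Jensen's inequality, the largest $\xi^+$ has mean at most $2\ln(1+J)$. ∎

### A.2 Lemma 6.2

If $\eta W>1/2$, then $T\le2\sqrt{WT\ln K}$ and the claim is trivial. Assume that $\eta W\le1/2$, and define
$$\Phi_t^b(p)=\sum_{i_1,\dots,i_m}p_{i_1}\cdots p_{i_m}\,r_t(b\cup\{i_1,\dots,i_m\}).$$
Let $p=P_t(\cdot\mid b)$. The derivative $\partial_i\Phi_t^b(p)$ is $m$ times the mean reward of $b\cup\{i\}$ together with $m-1$ draws from $p$. Therefore
$$x_t(b,i):=\mathbb E_t\hat x_t(b,i)=\partial_i\Phi_t^b(p)-(m-1)\Phi_t^b(p).$$
We have $|x_t(b,i)|\le m$. Since $p\cdot\nabla\Phi_t^b(p)=m\Phi_t^b(p)$, we also have $P_t\cdot x_t=\mathbb E_tr_t(A_t)$.

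We check the conditions of Lemma 6.1. Given $b_t=b$, the count $|\{j:a_j=i\}|$ has second moment at most $m^2P_t(i\mid b)$. Hence
$$\mathbb E_t\hat x_t(b,i)^2\le\frac{m^2}{P_t(b,i)}+\frac{m^2}{P_t(b)}\le w_t(b,i).$$
From $p_t\le2P_t$ we get $p_t\cdot w_t\le W$. The last two conditions follow from $|\hat x_t(b,i)|\le m/P_t(b,i)$ and $P_t(b,i)\ge\eta W/n=4m^2\eta$. So the positive part $E$ of Hedge's regret has mean $O(\sqrt{nT\ln K})$.

The function $\Phi_t^b$ is concave on the simplex, by the argument of Pasteris et al. For $m=1$ it is linear. For $m\ge2$, its second derivative in a direction $y$ with $\sum_iy_i=0$ is
$$m(m-1)\,\mathbb E\sum_{i,j}y_iy_j\,r_t(b\cup X\cup\{i,j\})\le0,$$
where $X$ consists of $m-2$ draws from $p$.

Take an optimal $S$ of size $M$ and a prefix $c\subset S$ with $F(c)\ge\frac qM\mathrm{OPT}$. Let $u$ be uniform on $S\setminus c$, let $p=P_t(\cdot\mid c)$, and let $\alpha=(1-1/m)^m$. By concavity and (1),
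$$\frac1m\sum_{s\in S\setminus c}x_t(c,s)=\Phi_t^c(p)+\nabla\Phi_t^c(p)\cdot(u-p)\ge\Phi_t^c(u)\ge\alpha r_t(c)+(1-\alpha)r_t(S).$$
Subtract $r_t(\emptyset)$ and sum over $t$. Using $|(P_t-p_t)\cdot x_t|\le2m\eta W$, we obtain
$$\sum_t\mathbb E_t\hat r_t(A_t)\ge\alpha F(c)+(1-\alpha)\mathrm{OPT}-E-2m\eta WT\ge\gamma_q\mathrm{OPT}-E-2m\sqrt{WT\ln K}.$$
Passing to realized rewards adds at most $\sqrt T$ to the expected positive part. ∎

### A.3 Lemma 6.3

All score increments of Algorithm 1 are unbiased estimates of the payoffs. The increment of a prefix or slot expert has absolute value at most $8L/\rho$ and second moment at most $(L/\rho)\sum_e\ell_e^2\le64L/\rho$.

The flags ensure that $\pi_t(\mathcal E_t^z)\ge1/(\Lambda^3nK)$. So a challenger increment lies in $[0,2\Lambda^3nK]$. Its mean is at most one, so its second moment is at most $2\Lambda^3nK$.

In both cases, the absolute value and the second moment are at most $W$. If $\eta W\le1/2$, apply Lemma 6.1 with $w_t\equiv W$, noting that a constant added to all scores does not change Hedge. Otherwise $T\le2\sqrt{WT\ln K}$, and the claim follows because the payoffs are bounded. ∎

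### A.4 Lemma 6.4

Let $V_j=\sum_tv_t^{c,j}$, so that $V_0=F(c)$. For every $G\supseteq c$, inequality (1) and monotonicity give
$$\frac1m\sum_{s\in S\setminus c}\hat r_t(G\cup\{s\})\ge\Big(1-\frac1m\Big)\hat r_t(G)+\frac1m\hat r_t(S).$$
Thus the arms of $S\setminus c$ have average total payoff at least $(1-\frac1m)V_{j-1}+\frac1m\mathrm{OPT}+\kappa D_j$ in slot $(c,j)$.

The learner of that slot has total payoff $V_j$ plus the bonus
$$\kappa\sum_t\sum_ip_t^{c,j}(i)\,\sigma_t^{c,j}(i)\,\hat r_t(\{i\}).$$
The bonus vanishes for $j\le m-2$. For the last two slots, the rounds with $\sigma_t^c=1$ contribute at most $\kappa H$, by monotonicity. The other rounds contribute at most $\frac\kappa{\Lambda K}\sum_iF(\{i\})\le\kappa\,\mathrm{OPT}/\Lambda$. Hence
$$\mathrm{OPT}-V_j\le\Big(1-\frac1m\Big)(\mathrm{OPT}-V_{j-1})+E_0+\kappa[\![j\ge m-1]\!]\Big(H+\frac{\mathrm{OPT}}\Lambda-D_j\Big).\tag2$$
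We iterate (2), using $\mathrm{OPT}-V_0\le\frac mM\mathrm{OPT}$ and $1-\frac1m\ge\frac12$. This gives
$$V_m\ge\Big(\gamma_q-\frac{2\kappa}\Lambda\Big)\mathrm{OPT}+\frac\kappa2(D_{m-1}+D_m)-2\kappa H-mE_0.\tag3$$

Now let $V^*=\max_b\sum_tv_t^{b,m}$. A flagged prefix has probability below $1/(\Lambda|\mathcal C|)$, so the prefix learner collects a bonus of at most $3\kappa V^*/\Lambda$. Therefore, for every $b$,
$$\sum_t(1+3\kappa\sigma_t^b)v_t^{b,m}\le V+\frac{3\kappa}\Lambda V^*+E_0.\tag4$$
For the $b$ that attains $V^*$, this gives $V^*\le2V+2E_0\le4\,\mathrm{OPT}+2E_0$. For $b=c$, it then gives
$$V_m+3\kappa H\le V+\frac{12\kappa}\Lambda\mathrm{OPT}+2E_0 .$$
Combining this with (3) proves the lemma. ∎

### A.5 Lemma 6.5

Let $z=(c,s,s')$ with distinct $s,s'\in S\setminus c$. The mean of $\hat r_t$ under $\pi_t(\,\cdot\mid\mathcal E_t^z)$ is at least
$$\mathbb E\,\hat r_t(G_t^{c,m-2}\cup\{s,s'\})-\sigma_t^{c,m-1}(s)\hat r_t(\{s\})-\sigma_t^{c,m}(s')\hat r_t(\{s'\})-\sigma_t^cv_t^{c,m}.$$
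Indeed, if $\sigma_t^c=0$, the played set contains $G_t^{c,m-2}$ and the unflagged arms among $s,s'$, so the bound follows from monotonicity and subadditivity. If $\sigma_t^c=1$, both arms are flagged and the displayed quantity is at most $v_t^{c,m-2}-v_t^{c,m}\le0$.

Average over the ordered pairs $(s,s')$, apply (1) with inclusion probability $2/m$, and sum over $t$. The offsets cancel in the challenger's regret, so
$$C+E_1\ge\mathrm{OPT}-\Big(1-\frac2m\Big)(\mathrm{OPT}-V_{m-2})-D.$$
By (2), $\mathrm{OPT}-V_{m-2}\le\frac mM(1-\frac1m)^{m-2}\mathrm{OPT}+mE_0$. Since $1-\frac2m=(1-\frac1m)^2-\frac1{m^2}$, the resulting coefficient of $\mathrm{OPT}$ is
$$\gamma_q+\frac{(1-1/m)^{m-2}}{mM}\ge\gamma_q+\frac1{3M^2}=\gamma_q+\frac{64}\Lambda.\qquad∎$$

## B LOWER BOUND PROOFS

### B.1 Lemma 6.6

The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $4\pi^2$. So the Hellinger affinity $\int\sqrt{\varphi(z)\varphi(z-u)}\,dz$ is at least $1-2\pi^2u^2\ge1-20u^2$.

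Put $h_t=20\zeta^2(f(A_t)-g(A_t))^2$ and $x=\mathbb E_g\sum_th_t$. For $\tau>0$, let $\mathbb Q$ be the law obtained by answering round $t$ according to $f$ if $h_1+\dots+h_t\le\tau$, and according to $g$ otherwise.

We claim that if a budget $u$ remains out of $\tau$, then the rest of the transcript has affinity at least $1-u$ under $\mathbb Q$ and $\mathbb P_g$. This is trivial for $u\ge1$. Otherwise it follows by backward induction, since $(1-h)(1-u+h)\ge1-u$ for $0\le h\le u$. Hence $\mathrm{TV}(\mathbb Q,\mathbb P_g)\le\sqrt{2\tau}$.

The laws $\mathbb Q$ and $\mathbb P_f$ agree on the event $\sum_th_t\le\tau$. By Markov's inequality under $\mathbb P_g$,
$$\mathrm{TV}(\mathbb Q,\mathbb P_f)\le\mathbb Q\Big(\sum_th_t>\tau\Big)\le x/\tau+\sqrt{2\tau}.$$
Take $\tau=x^{2/3}$, or let $\tau\to0$ if $x=0$. Then $\mathrm{TV}(\mathbb P_f,\mathbb P_g)\le4x^{1/3}$, and $4\cdot20^{1/3}<11$. ∎

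### B.2 Lemma 6.7

Choose $S$ uniformly among the $M$-subsets of $[K]$. For a fixed set $A$ with $|A|\le M$, a union bound gives
$$\mathbb P(|A\cap S|\ge k)\le(M^2/K)^k.\tag5$$
Let $\chi=(M^2/K)^{q+2}$, and let $T_2$ count the rounds with $|A_t\cap S|\ge q+2$. Here and in B.3, probabilities include the choice of $S$, and Lemma 6.6 is averaged over $S$ by Jensen's inequality.

In environment $g_0$ the plays are independent of $S$, so $\mathbb E_{g_0}T_2\le\chi T$. Put $\delta=\gamma-\gamma_q$ and $\zeta^2=(\delta/44)^3/(\chi T)$. We have $\zeta\le\frac12$ because $\chi T\ge1$. By Theorem 2.3(b) and Lemma 6.6, environments $f_0$ and $g_0$ are at total variation distance at most $\delta/4$.

For large $K$ we have $\chi\le\delta/4$, and so $\mathbb E_{f_0}T_2\le\delta T/2$. By Theorem 2.3(c),
$$\mathbb E_{f_0}[\mathrm{Reg}_\gamma]\ge\zeta(\delta T-\mathbb E_{f_0}T_2)\ge\zeta\delta T/2=\Omega\big(\sqrt{K^{q+2}T}\big).$$
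Theorem 2.3(d) places the rewards in the stated classes. ∎

### B.3 Lemma 6.8

Keep $S$, $\chi$ and $T_2$ as in B.2, and let $T_1$ count the rounds with $|A_t|=q+1$. Set
$$\varepsilon=K^{-1/3},\qquad\zeta^2=\frac{10^{-7}}{\chi T},\qquad\nu_1=8M^2\varepsilon T,\qquad\nu_2=\frac{\varepsilon T}{12M}.$$
Note that $\zeta\varepsilon T=\Omega(B)$. Write $f,f',g$ for $f_\varepsilon,f'_\varepsilon,g_\varepsilon$. Theorem 2.3(a), Theorem 2.3(c) and $\lambda\le2M\varepsilon$ give
$$\mathrm{Reg}_{\gamma_q}\ge\zeta\max\Big\{\frac{\varepsilon T}{3M}-2T_2,\ \frac{T_1}{2M}-T_2\Big\}\quad\text{in environment }f,\tag6$$
$$\mathrm{Reg}_{\gamma_q}\ge\zeta\Big(\frac{T_1}{2M}-2M\varepsilon T-T_2\Big)\quad\text{in environment }f'.\tag7$$
For every learner and large $K$, Markov's inequality gives $\mathbb P_g(T_2>\nu_2)\le12M\chi/\varepsilon\le1/8$.

The *truncated learner* follows the given learner until a play would make $T_1$ exceed $\nu_1$, and plays $\emptyset$ from that round on. By Theorem 2.3(b) and (5), it satisfies
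$$\mathbb E_g\sum_t(f(A_t)-g(A_t))^2\le\nu_1\varepsilon^2(M^2/K)^{q+1}+\chi T=9\chi T .$$
Lemma 6.6 therefore gives $\mathrm{TV}(\mathbb P_f,\mathbb P_g)\le11(9\cdot10^{-7})^{1/3}<1/8$ for the truncated learner. For the given learner, $f'$ and $g$ differ only in rounds counted by $T_2$, so $\mathrm{TV}(\mathbb P_{f'},\mathbb P_g)<1/8$.

(a) Suppose first that $\mathbb P_g(T_1>\nu_1)\ge1/2$. In environment $f'$, the event $\{T_1>\nu_1,\ T_2\le\nu_2\}$ has probability at least $\frac12-\frac18-\frac18=\frac14$. On this event, (7) gives regret at least $\zeta\varepsilon T$.

Otherwise, consider the event $\{T_1\le\nu_1,\ T_2\le\nu_2\}$ for the given learner. It coincides with the event that the truncated learner is never truncated and has $T_2\le\nu_2$. Its probability is at least $3/8$ in environment $g$, and hence at least $1/4$ in environment $f$. On this event, (6) gives regret at least $\zeta\varepsilon T/(6M)$.

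(b) The adversary uses environment $f$ until $T_1$ exceeds $\nu_1$ or $T_2$ exceeds $\nu_2$, and gives zero rewards afterwards. In environment $f$, the truncated learner has $T_2\le\nu_2$ with probability at least $3/4$. So with at least this probability, the adversary either never stops or stops because of $T_1$. In both cases (6), applied to the rounds up to the stop, gives regret at least $\zeta\varepsilon T/(6M)$.

In the remaining case, the regret is at least $-\zeta(\nu_2+1)\ge-\zeta\varepsilon T/(6M)$. The expected regret is therefore at least $\zeta\varepsilon T/(12M)$.

(c) Take $T=\lfloor10^{-7}/(4M^2\chi)\rfloor$ and use the rewards $r_t=e^{-Z_t}f$, and likewise for $f'$ and $g$. The empty set reveals nothing. For any other set, the observation is equivalent to $Z_t-\ln f(A_t)$.

All three functions are at least $1/(2M)$ on nonempty sets. So Lemma 6.6 holds with $2M$ in place of $\zeta$, and both total variation bounds remain valid. The weights $e^{-Z_t}$ lie in $[0.6,1]$. Hence (6) and (7) hold with $\zeta=1$ and with their positive terms multiplied by $0.6$. In both cases of (a), the regret is then at least $\varepsilon T/(30M)=\Omega(B)$. ∎

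## C PROOFS FOR SUM-MAX REWARDS

### C.1 Theorem 5.1

Draw $s_1,\dots,s_M$ independently and uniformly from $[K]$. Let $f(A)=\frac1M\sum_j[\![s_j\in A]\!]$ and $\zeta^2=(\gamma/44)^3MK/T$. The function $Z_t+\zeta f$ is sum-max: its matrix has one constant row $Z_t$ and, for each $j$, a row whose only nonzero entry is $\zeta/M$ in column $s_j$. Also $\mathrm{OPT}=\zeta T$.

Let $N_j$ count the rounds with $s_j\in A_t$, and let $g$ be $f$ without its $j$-th term. In environment $g$ the plays are independent of $s_j$, so $\mathbb E_gN_j\le MT/K\le\gamma T/4$. By Lemma 6.6 and Jensen's inequality, the average total variation distance between $\mathbb P_f$ and $\mathbb P_g$ is at most
$$11\big(\zeta^2T/(MK)\big)^{1/3}=\gamma/4 .$$
Thus $\mathbb E_fN_j\le\gamma T/2$ for every $j$, and
$$\mathbb E[\mathrm{Reg}_\gamma]=\zeta\Big(\gamma T-\frac1M\sum_j\mathbb E_fN_j\Big)\ge\frac{\zeta\gamma T}2\ge\frac{\gamma^{5/2}\sqrt{MKT}}{600}.\qquad∎$$

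### C.2 Theorem 5.2

Splitting each row of a sum-max function into level sets gives $\hat r_t(A)=\sum_Xw_{t,X}[\![A\cap X\ne\emptyset]\!]$ with $w_{t,X}\ge0$. For a set $B$ of size $M$, consider the Bonferroni bound
$$y_t(B)=\sum_{i\in B}\hat r_t(\{i\})-\sum_{\{i,j\}\subseteq B,\ i\ne j}\big(\hat r_t(\{i\})+\hat r_t(\{j\})-\hat r_t(\{i,j\})\big).$$
A set $X$ with $u=|B\cap X|\ge1$ contributes $w_{t,X}$ times
$$u-\binom u2=1-\frac{(u-1)(u-2)}2\in[\,1-M(u-1),\,1\,].$$
Hence $y_t(B)\le\hat r_t(B)$. We may assume $\mathrm{OPT}>0$. For an optimal $S$ of size $M$, define $x\ge0$ by $\sum_{s\in S}F(\{s\})=(1+x)\mathrm{OPT}$. The lower end of the interval gives
$$\sum_ty_t(S)\ge(1-Mx)\mathrm{OPT}.\tag8$$

Run Algorithm 1 with $\kappa=0$ and $\rho=1/(16M^4)$, with two changes. First, add all pairs to the probes. Since $q\ge1$, we still have $L=O(n)$. Second, give the prefix learner an extra expert for each $M$-set $B$, which plays $B$ and has payoff $y_t(B)$. The new payoffs and the sums $\sum_e|\ell_e|$ are $O(1)$. After $W$ is enlarged by a constant factor, the proof of Lemma 6.3 gives $\mathbb EE_0=O(\sqrt{nT\ln K})$.

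Some $s\in S$ has $F(\{s\})\ge(1+x)\mathrm{OPT}/M$. Add $q-1$ random elements of $S\setminus\{s\}$ to it and apply (1). This yields a prefix $c\subset S$ with
$$F(c)\ge\frac m{M-1}F(\{s\})+\frac{q-1}{M-1}\mathrm{OPT}\ge\Big(\frac qM+\frac{2x}{M^2}\Big)\mathrm{OPT}.$$
Recursion (2) and $(1-1/m)^m\ge1/4$ then give
$$\sum_tv_t^{c,m}\ge\Big(\gamma_q+\frac x{2M^2}\Big)\mathrm{OPT}-mE_0.\tag9$$

If $x\le1/(4M^2)$, use (8) and $1-\gamma_q\ge1/(2M)$. Otherwise use (9). In both cases, some expert of the prefix learner has total payoff at least $(\gamma_q+\frac1{8M^4})\mathrm{OPT}-mE_0$. Every expert earns at least its payoff, so
$$\sum_t\mathbb E_t\hat r_t(A_t)\ge(1-\rho)\Big(\gamma_q+\frac1{8M^4}\Big)\mathrm{OPT}-(m+1)E_0\ge\Big(\gamma_q+\frac1{16M^4}\Big)\mathrm{OPT}-(m+1)E_0 .$$
Passing to realized rewards adds at most $\sqrt T$ to the expected positive part. ∎
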